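# Finite-Sample Guarantees for Wasserstein Distributionally Robust Optimization with Adaptively Chosen Losses: Breaking the Quadratic Barrier

Claude

*Autonomous unpublished manuscript*

A Wasserstein ball around the empirical distribution certifies every loss only at a radius that suffers from the curse of dimensionality. Known guarantees at smaller radii require a loss class that is fixed in advance and has controlled complexity. This paper dispenses with the class. The losses may be arbitrary bounded measurable functions, each chosen after the certificates for the earlier ones have been seen. Without distributional assumptions, $n$ high-dimensional observations support only about $n^2$ such choices. We prove that under the transportation-information inequality $T_1(\tau)$, a radius $r\sqrt\tau$ with $r\ge1$ supports $n^2r^3$ losses, up to logarithmic factors. A method that works from empirical means alone supports at most $n^2r^2$, so Wasserstein regularization has a provable statistical advantage. Under a log-Sobolev inequality the number rises to $n^2r^4$, and no dimension-free method does better. The analysis rests on two variation-based concentration inequalities for functions that depend on the data.

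## 1. Introduction

Wasserstein distributionally robust optimization (DRO) evaluates a loss $f$ by

$$\mathcal L_{\mathbb P_n}(\rho;f):=\sup_{\mathbb P:\ \mathcal W_2(\mathbb P,\mathbb P_n)\le\rho}\mathbb E_{\mathbb P}[f],$$

where $\mathbb P_n$ is the empirical distribution of $n$ observations from $\mathbb P_{\rm true}$ on $\mathbb R^d$. The basic statistical question is how large $\rho$ must be for this number to bound the true loss from above.

There are two established answers. Esfahani and Kuhn [12] take $\rho$ of order $n^{-1/d}$, so that the ball contains $\mathbb P_{\rm true}$ and all losses are covered at once. Gao [14] shows that, under a transportation-information inequality with constant $\tau$, a radius of order $\sqrt{\tau/n}$ covers one loss. He extends this to a fixed class through its covering number or local Rademacher complexity. His concluding section notes what has been given up: the first answer places no complexity restriction on the losses, while the second does.

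The restriction matters because models are seldom fixed in advance. A decision maker evaluates a policy, changes the features or the architecture in response, and evaluates again on the same data. If she can inspect the sample, nothing can be saved, since she may choose the distance to the sample as her loss. We therefore let her see the data only through an *oracle* that issues certificates, and we leave her choices unrestricted.

A union bound over the possible outcomes of $k$ rounds gives a radius of order $\sqrt{\tau k/n}$. Our main result is much smaller.

THEOREM (INFORMAL). *Let $\mathbb P_{\rm true}$ satisfy $T_2(\tau)$. There is an oracle that answers any $k$ adaptively chosen measurable losses $f_j:\mathbb R^d\to[0,1]$ with numbers $U_j$ such that, with high probability,*

$$\mathbb E_{\mathbb P_{\rm true}}[f_j]\le U_j\le\mathcal L_{\mathbb P_n}(\rho;f_j)+\frac1n\quad\text{for all }j,\qquad
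\rho=\tilde O\Big(\sqrt\tau\,\max\Big\{\Big(\frac{k}{n^2}\Big)^{1/4},\Big(\frac{k}{n^2}\Big)^{1/3}\Big\}\Big).$$

*Under a log-Sobolev inequality the first term of the maximum suffices, and it is optimal for $k\gtrsim n^2$.*

Here $\tilde O$ hides logarithms of $n$, $k$ and the inverse failure probability. The radius depends on neither the dimension nor the regularity of the losses. For $k=1$ it is the root-$n$ radius of [14].

The new range is $k\gg n^2$, where every distribution-free method fails in high dimension [23]. With $r=\rho/\sqrt\tau\ge1$, the number of losses that can be handled is as follows, up to logarithms.

| Assumption | Method | Number of losses |
|---|---|---|
| $T_2$ | union bound applied to [14] | $nr^2$ |
| $T_2$ | any oracle that sees only empirical means | at most $n^2r^2$ (Theorem 6) |
| $T_1$ or $T_2$ | Wasserstein envelopes | at least $n^2r^3$ (Theorems 3, 4) |
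| log-Sobolev | best possible oracle | $n^2r^4$ (Theorems 3, 4, 5) |

If the radius may depend on $d$, its dependence on $k$ can be made logarithmic. For normalized log-Sobolev data, one observation then certifies $\exp(d^{1/5})$ adaptively chosen losses at a radius that tends to zero (Example 1).

Two concentration inequalities drive these results. The first (Theorem 1) needs only $T_1$. For smooth functions, the Gram matrix of the gradients varies slowly with the data, so it concentrates. As a result, the oracle's answers can be imitated without the data, by an online regression whose kernel is the variation $\mathbb E\langle\nabla h,\nabla h'\rangle$. This bounds what the answers reveal. The necessary smoothness is supplied by the Lagrangian form of Wasserstein DRO. The second inequality (Theorem 2) holds under a log-Sobolev inequality. It replaces the complexity of the class by the variation of the procedure that selects the loss.

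**Related Work**

Radii free of the curse of dimensionality were obtained asymptotically by Blanchet, Kang and Murthy [7] and in finite samples by Gao [14]. Azizian, Iutzeler and Malick [3] and Le and Malick [18] removed the residual term, the latter for nonsmooth losses. All of these works fix the loss class before the data are seen.

Adaptive data analysis originates with Dwork et al. [10]; see also Bassily et al. [6]. Steinke and Ullman [23], strengthening work of Hardt and Ullman, proved the $n^2$ barrier. The best general upper bound we know is due to Gribelyuk et al. [16]. They answer $k$ bounded queries on a universe $\mathcal U$ to accuracy $\alpha$ from $\tilde O(\alpha^{-2}+\min\{\sqrt k/\alpha,\sqrt{\log|\mathcal U|}/\alpha^2\})$ samples. This is informative only when $n\gtrsim\min\{\sqrt k,\sqrt{\log|\mathcal U|}\}$, and we claim no improvement in that range.

Bassily and Freund [5] treat queries that are merely concentrated. Rapoport, Cohen and Stemmer [21] show that adding noise then supports only linearly many queries. From this literature we borrow blocking and leave-one-out analysis [13], as well as the sparse vector and median mechanisms [11].

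Information-theoretic control of selection bias goes back to Russo and Zou [22]. The bound of mutual information by Fisher information under a log-Sobolev inequality appears in [2]. Theorem 2 is a high-moment relative of these results, proved with weights in the manner of Aida and Stroock [1]. Gozlan, Roberto and Samson [15] showed that $T_2$ amounts to a log-Sobolev inequality for semiconvex functions, which suggested that smoothing should help. Their result does not give Theorem 1, because the log-likelihood of $k$ answers is not semiconvex enough. Cattiaux and Guillin [8] proved that $T_2$ is strictly weaker than the log-Sobolev inequality. Theorem 6 gives that gap a statistical meaning.

Section 2 describes the setting. Section 3 states the concentration inequalities, and Section 4 the guarantees and lower bounds. Section 5 gives examples and Section 6 concludes. Proofs are in the Appendices.

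## 2. Wasserstein DRO and Adaptively Chosen Losses

**Notation.** All spaces are Euclidean, with norm $\|\cdot\|$. We write $\mu g=\int g\,d\mu$, and $\|Y\|_q=\mathbb E[\|Y\|^q]^{1/q}$ for a random vector $Y$. The robust loss $\mathcal L_{\mathbb Q}(\rho;f)$ is defined as above, with center $\mathbb Q$. The letters $C$ and $c$ denote positive universal constants.

**Protocol.** The oracle holds i.i.d. observations $z_1,\dots,z_n$ from $\mathbb P_{\rm true}$. It knows $\tau$ and $k$, but not $\mathbb P_{\rm true}$. In round $j$ the decision maker submits a function and receives a number. Her function may depend measurably on the earlier answers, on independent randomness, and on $\mathbb P_{\rm true}$ itself. For upper bounds we condition on her randomness.

DEFINITION 1. A distribution $\mu$ satisfies $T_p(\tau)$ if $\mathcal W_p(\nu,\mu)\le\sqrt{\tau H(\nu\|\mu)}$ for all $\nu$, where $H$ is relative entropy. It satisfies the log-Sobolev inequality $\mathrm{LS}(\tau)$ if, for every $\phi\in C^1\cap L^2(\mu)$,

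$$\operatorname{Ent}_\mu(\phi^2):=\mu(\phi^2\log\phi^2)-\mu\phi^2\log\mu\phi^2\le\tau\,\mu\|\nabla\phi\|^2 .$$

Each of $\mathrm{LS}(\tau)$ and $T_2(\tau)$ implies $T_1(\tau)$, and each passes to product measures with the same constant [4, 24]. By the Bobkov–Götze theorem, $T_1(\tau)$ gives $\mu e^{\lambda(g-\mu g)}\le e^{\tau\lambda^2/4}$ for every 1-Lipschitz $g$.

LEMMA 1. *Let $\mu$ satisfy $T_1(\tau)$, let $g$ be 1-Lipschitz, and let $\mu(A)>0$. Then for $R\ge0$,*

$$\mathbb V\mathrm{ar}_\mu[g]\le\frac\tau2,\qquad \mu\{g-\mu g\ge R\}\le e^{-R^2/\tau},\qquad \mu\operatorname{dist}(\cdot,A)\le\sqrt{\tau\log(1/\mu(A))}.$$

*If $\mu(A)\ge1/2$, then $\mu\{\operatorname{dist}(\cdot,A)>R\}\le2e^{-R^2/(2\tau)}$.*

The dual of 2-Wasserstein DRO replaces $g$ by $\sup_y\{g(y)-\lambda\|x-y\|^2\}$. We apply this operation after its optimistic counterpart, and call

$$\mathcal E_\beta g(x):=\sup_y\inf_w\Big\{g(w)+\frac{\|w-y\|^2}{4\beta}-\frac{\|x-y\|^2}{2\beta}\Big\}$$

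the *Wasserstein envelope* of $g$. This is the regularization of Lasry and Lions [17], to whom the next lemma is due.

LEMMA 2 (**Envelope**). *If $g$ is 1-Lipschitz, then $\mathcal E_\beta g$ is 1-Lipschitz, has a $(1/\beta)$-Lipschitz gradient, and satisfies $g-\beta\le\mathcal E_\beta g\le g$.*

## 3. Variation-based Concentration Inequalities

This section concerns a single random vector $X\sim\mu$. A procedure observes

$$a_j=h_j(X)+s\,\xi_j,\qquad j=1,\dots,k, \tag{1}$$

where the $\xi_j$ are independent standard normal variables, independent of $X$. The function $h_j$ is determined by $a_1,\dots,a_{j-1}$.

### 3.1. Under a Transportation-Information Inequality

THEOREM 1 (**Adaptive variation-based concentration**). *Let $\mu$ satisfy $T_1(\tau)$. Assume every $h_j$ in (1) is 1-Lipschitz with an $\hbar$-Lipschitz gradient. Put $\kappa=\hbar\sqrt\tau$, let $t\ge1$, and suppose*

$$s^2\ge3600\,\tau\,(1+k\kappa+k\kappa^2t). \tag{2}$$

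*Then with probability at least $1-7ke^{-t}$,*

$$\max_{j\le k}|h_j(X)-\mu h_j|\le R:=6\sqrt{\tau t}+\frac{41\,\tau\sqrt k}{s}.$$

The danger in (1) is a feedback loop. A procedure that has learned $I$ nats about $X$ may find a function that deviates by $\sqrt{\tau I}$. Querying it may reveal $\tau I/s^2$ further nats. The information can therefore grow exponentially once $k$ exceeds $s^2/\tau$, and Theorem 6 shows that this does happen. Theorem 1 says that smoothness delays the loop by a factor $1/\kappa$.

### 3.2. Under a Log-Sobolev Inequality

THEOREM 2 (**Variation of the procedure**). *Let $\mu$ satisfy $\mathrm{LS}(\tau)$. Let $T$ be the output of a randomized procedure, with a conditional density $p(\vartheta\mid x)$ that is positive and $C^1$ in $x$. Let $(g_\vartheta)$ be a measurable family of 1-Lipschitz functions. Then for $q\ge4$,*

$$\big\|(g_T(X)-\mu g_T)_+\big\|_q\le\sqrt{\frac{\tau q}{2}}+\frac\tau2\,\big\|\nabla_x\log p(T\mid X)\big\|_{2q}.$$

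The first term is the deviation of a fixed function. The second is the whole cost of selection, however rich the family is. In particular, condition (2) is no longer needed.

COROLLARY 1. *Let $\mu$ satisfy $\mathrm{LS}(\tau)$, let every $h_j$ in (1) be $C^1$ and 1-Lipschitz, and let $t\ge4$. Then with probability at least $1-2ke^{-t}$,*

$$\max_{j\le k}|h_j(X)-\mu h_j|\le2\sqrt t\,\big(\sqrt\tau+\tau\sqrt k/s\big).$$

## 4. Finite-Sample Guarantees

Let $n=mb$, and split the sample into $m$ blocks

$$X_i=b^{-1/2}(z_{(i-1)b+1},\dots,z_{ib})\in\mathbb R^{bd}.$$

Let $\mu$ be the law of a block and put $\tau_0=\tau/b$. To a loss $f$ we associate its block average $F(x)=\frac1b\sum_{l\le b}f(\sqrt b\,x_l)$. Then $\mu F=\mathbb E_{\mathbb P_{\rm true}}[f]$ and $\|F\|_{\rm Lip}\le\|f\|_{\rm Lip}$.

ASSUMPTION 1. *One of the following holds:*

(I) *$\mathbb P_{\rm true}$ satisfies $T_2(\tau)$, or $b=1$ and it satisfies $T_1(\tau)$. In this case set $\gamma=1/3$.*

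(II) *$\mathbb P_{\rm true}$ satisfies $\mathrm{LS}(\tau)$. In this case set $\gamma=1/4$.*

Accordingly, $\mu$ satisfies $T_1(\tau_0)$ or $\mathrm{LS}(\tau_0)$.

### 4.1. Lipschitz Losses

Fix $t\ge4$ and set

$$\omega=\max\{1,k/m^2\}^\gamma,\qquad \beta=\omega\sqrt{\tau_0t},\qquad \sigma=104\,\omega\sqrt{\tau_0},\qquad \alpha=156\,\omega\sqrt{\tau_0t}.$$

The *envelope oracle* answers a 1-Lipschitz function $g_j$ on $\mathbb R^{bd}$ with

$$a_j=\frac1m\sum_{i=1}^m\mathcal E_\beta g_j(X_i)+\sigma\xi_j .$$

THEOREM 3 (**Envelope oracle**). *Under Assumption 1, for any $k$ adaptively chosen 1-Lipschitz functions, with probability at least $1-9mke^{-t}$,*

$$|a_j-\mu g_j|\le\alpha\quad\text{and}\quad|g_j(X_i)-\mu g_j|\le\alpha\qquad\text{for all }i\le m,\ j\le k.$$

Applying this to $g_j=F_j/\|f_j\|_{\rm Lip}$ and rescaling the answer gives the following.

COROLLARY 2 (**Lipschitz regularization**). *Under Assumption 1, any $k$ adaptively chosen Lipschitz losses, bounded or not, can be answered so that with probability at least $1-9mke^{-t}$, for all $j$,*

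$$|a_j-\mathbb E_{\mathbb P_{\rm true}}[f_j]|\le\alpha\|f_j\|_{\rm Lip},\qquad \mathbb E_{\mathbb P_{\rm true}}[f_j]\le\mathbb E_{\mathbb P_n}[f_j]+\alpha\|f_j\|_{\rm Lip}.$$

### 4.2. Arbitrary Losses

The distance to a level set of $F$ is 1-Lipschitz whatever $f$ is. A bisection over the level therefore removes all regularity assumptions.

THEOREM 4 (**Wasserstein DRO**). *Let $\ell\ge1$ be an integer and $t\ge\max\{4,\ell\}$. Define $\rho$ in either of two ways.*

(a) *Under Assumption 1,*

$$\rho=C\sqrt{\frac{\tau t}{b}}\,\max\Big\{1,\frac{k\ell}{m^2}\Big\}^{\gamma}.$$

(b) *Under $\mathrm{LS}(\tau)$ and a known bound $\mathbb E\|z\|^2\le D^2$ with $D>0$,*

$$\rho=C\,t\sqrt{\frac{\tau}{b}}\,\max\Big\{1,\frac{M}{m^2}\Big\}^{1/4},\qquad M=\big\lceil bd\log_2(1+2D/\sqrt{\tau_0})\big\rceil .$$

*In each case there is an oracle that answers any $k$ adaptively chosen Borel losses $f_j:\mathbb R^d\to[0,1]$ with numbers $U_j$ such that, with probability at least $1-Cmk\ell e^{-t}$, for all $j$,*

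$$\mathbb E_{\mathbb P_{\rm true}}[f_j]\le U_j\le\min\big\{\mathcal L_{\mathbb P_n}(\rho;f_j),\ \mathcal L_{\mathbb P_{\rm true}}(\rho;f_j)\big\}+2^{1-\ell}. \tag{3}$$

*When $b=1$, the ball around $\mathbb P_n$ may be taken in $\mathcal W_\infty$.*

Thus $U_j$ is an upper bound on the true loss with no residual. Up to $2^{1-\ell}$, it is at least as tight as the Wasserstein robust loss. For Lipschitz $f_j$ it exceeds the true loss by at most $\rho\|f_j\|_{\rm Lip}+2^{1-\ell}$.

To obtain the informal theorem, take $\ell=\lceil\log_2 2n\rceil$ and $m=\min\{n,\lceil\sqrt{k\ell}\,\rceil\}$ in (a). If $m$ does not divide $n$, first discard fewer than half of the observations, and let $\mathbb P_n$ refer to those retained. In (b), the choice $m=n$ gives $\rho=\tilde O(\sqrt\tau\max\{1,d^{1/4}/\sqrt n\})$, and $k$ enters only through $t$.

REMARK 1 (DEPENDENT DATA). With $m=1$ the proofs use no independence. Suppose the joint law of $(z_1,\dots,z_n)$ satisfies $T_1(\tau)$ on $\mathbb R^{nd}$, and let $\mathbb P_{\rm true}$ be the average of its marginals. Then (3) holds with $\rho=\tilde O(k^{1/3}\sqrt{\tau/n})$.

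### 4.3. Lower Bounds

The exponent $1/4$ cannot be improved by any oracle.

THEOREM 5 (**Optimality**). *Let $\tau>0$, $k\ge Cn^2$ and $\rho\le c\sqrt{\tau/\log k}\,(k/n^2)^{1/4}$. There is a dimension $d$ in which every oracle can be defeated as follows. A decision maker selects $\mathbb P_{\rm true}$ satisfying $\mathrm{LS}(\tau)$, possibly at random, and submits at most $k$ Lipschitz losses with values in $[0,1]$. With probability at least $1/3$, some answer satisfies*

$$|U_j-\mathbb E_{\mathbb P_{\rm true}}[f_j]|>\rho\|f_j\|_{\rm Lip}+\tfrac1{16}.$$

Under $T_2$, the envelope in Theorem 3 cannot be dropped. Call an oracle *mean-based* if its only input in round $j$ is the number $\mathbb E_{\mathbb P_n}[f_j]$. It may process these numbers in any randomized, history-dependent way, for instance by rounding them or adding noise.

THEOREM 6 (**Empirical means do not suffice**). *For all $n\ge1$, $k\ge4$ and $\tau>0$, there are a distribution satisfying $T_2(\tau)$ and a decision maker who submits at most $k$ 1-Lipschitz losses with the following property. For every mean-based oracle, with probability at least $1/50$,*

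$$\max_j|a_j-\mathbb E_{\mathbb P_{\rm true}}[f_j]|\ge\frac{c\sqrt\tau}{\log k}\Big(\frac k{n^2}\Big)^{1/2}.$$

For $k\ge n^2$, Corollary 2 attains the exponent $1/3$ on the same distribution.

## 5. Applications

EXAMPLE 1 (NORMALIZED HIGH-DIMENSIONAL DATA). Suppose $\mathbb E\|z\|^2=O(1)$ and $\tau=O(1/d)$. The distribution $N(0,I/d)$ is an instance, and it satisfies $\mathrm{LS}(2/d)$.

At a fixed radius, the union bound allows about $nd$ losses. Theorem 4(a) allows about $n^2d^{3/2}$ under $T_1$ and $n^2d^2$ under the log-Sobolev inequality.

In the log-Sobolev case, Theorem 4(b) with $n=1$ gives $\rho=O(t\,d^{-1/4}\log^{1/4}d)$. Taking $t=2d^{1/5}$, one observation certifies $\exp(d^{1/5})$ adaptively chosen losses at a radius that tends to zero. By contrast, a $\mathcal W_2$-ball around a single point contains $N(0,I/d)$ only if its radius is at least $1$. ♣

EXAMPLE 2 (RANDOMIZED DECISIONS FROM AN ARBITRARY CLASS). Let $\{f_\theta\}$ be any measurable family of nonnegative, $C^1$, $L$-Lipschitz losses. Draw $\theta$ with density proportional to $\exp(-\lambda\mathbb E_{\mathbb P_n}[f_\theta])$ with respect to any prior. The gradient of the log-density with respect to the whole sample has norm at most $2\lambda L/\sqrt n$.

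Assume $\mathrm{LS}(\tau)$ and $t\ge4$. Apply Theorem 2 to $\mathbb P_{\rm true}^{\otimes n}$ and $g_\theta=-\sqrt n\,\mathbb E_{\mathbb P_n}[f_\theta]/\|f_\theta\|_{\rm Lip}$. By Markov's inequality, with probability at least $1-e^{-t}$,

$$\mathbb E_{\mathbb P_{\rm true}}[f_\theta]\le\mathbb E_{\mathbb P_n}[f_\theta]+e\Big(\sqrt{\frac{\tau t}{2n}}+\frac{\tau\lambda L}{n}\Big)\|f_\theta\|_{\rm Lip}.$$

This is a Lipschitz regularization bound of the kind in [14], with no complexity term. ♣

## 6. Concluding Remarks

Wasserstein DRO can avoid the curse of dimensionality without a prescribed loss class, provided the data are consulted only through certificates. Under a log-Sobolev inequality and for $k\gtrsim n^2$, we have determined the best dimension-free radius up to logarithms. Two questions remain open.

*The exponent under $T_2$.* Our results place it between $1/4$ and $1/3$. We do not know its value.

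*Computation.* The guarantees are statistical. For general losses, envelopes and distances to level sets require global optimization, as the robust loss itself does. The oracle of Theorem 4(b) also maintains a set of size exponential in $d$. For smooth losses, Theorem 1 and Corollary 1 apply directly to noisy empirical means, which are cheap to compute.

## Appendix A: Proofs for Section 2

*Proof of Lemma 1.* The first two bounds follow from the exponential moment bound, by expansion at $\lambda=0$ and by Chernoff's method. Let $\delta=\mu\operatorname{dist}(\cdot,A)$. The tail bound for $-\operatorname{dist}(\cdot,A)$ gives $\mu(A)\le e^{-\delta^2/\tau}$, which is the third bound.

If $\mu(A)\ge1/2$, then $\delta^2\le\tau\log2$. The last claim is trivial for $R\le\delta$. For $R>\delta$ it follows from the tail bound and $(R-\delta)^2\ge R^2/2-\delta^2$. □

*Proof of Lemma 2.* Put $u(y)=\inf_w\{g(w)+\|w-y\|^2/(4\beta)\}$ and $h=\mathcal E_\beta g$. Both convolutions preserve the Lipschitz constant. We have $h\ge u\ge g-\beta$, and the choice $w=x$ gives $h\le g$.

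The function $h+\|\cdot\|^2/(2\beta)$ is a supremum of affine functions, hence convex. Likewise $u-\|\cdot\|^2/(4\beta)$ is concave. Moreover,

$$h(x)-\frac{\|x\|^2}{2\beta}=\sup_y\Big\{u(y)-\frac{\|y\|^2}{4\beta}-\frac{\|x-y/2\|^2}{\beta}\Big\}.$$

The expression in braces is jointly concave, so the left side is concave. A function that is both semiconvex and semiconcave with constant $1/\beta$ has a $(1/\beta)$-Lipschitz gradient [17]. □

## Appendix B: Proofs for Section 3

### B.1. Proof of Theorem 1

Put $\eta=96\tau/s^2$. Condition (2) implies

$$\eta\le\tfrac12,\qquad \sqrt8\,k\kappa\le\frac1\eta,\qquad \frac{k\hbar^2R^2}{4}\le\frac1\eta. \tag{4}$$

The first two are immediate. For the third, $R^2\le72\tau t+3362\,\tau^2k/s^2$ gives

$$\frac{\eta k\hbar^2R^2}{4}\le1728\,\frac{k\kappa^2t\tau}{s^2}+80688\Big(\frac{k\kappa\tau}{s^2}\Big)^2\le0.48+0.01 .$$

Regard $v_j=\nabla h_j$ as an element of the Hilbert space $\mathcal H$ of $\mu$-square-integrable vector fields, so that $\|v_j\|_{\mathcal H}\le1$. Let $G_j=(\langle v_i,v_l\rangle_{\mathcal H})_{i,l\le j}$ and $\Pi_j=(I+\eta G_j)^{-1}$. For a real sequence $u=(u_j)$, define predictions $\hat u_j$ by

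$$w_1=0,\qquad \hat u_j=\langle w_j,v_j\rangle_{\mathcal H},\qquad w_{j+1}=w_j+\eta(u_j-\hat u_j)v_j .$$

For given $v_1,v_2,\dots$, the map $u\mapsto\hat u$ is linear, and $\hat u_j$ involves only $u_1,\dots,u_{j-1}$. The first inequality below is the classical loss bound for this Widrow–Hoff rule [9].

LEMMA 3. *For every sequence $u$ and every $j$, with sums over $i\le j$,*

$$\sum(u_i-\hat u_i)^2\le2\,u_{\le j}^\top\Pi_ju_{\le j},\qquad (2-\eta)\sum\hat u_i^2\le2(1-\eta)\sum u_i\hat u_i+\eta\sum u_i^2 .$$

*Proof.* Fix $w\in\mathcal H$, and put $e_i=u_i-\hat u_i$ and $r_i=u_i-\langle w,v_i\rangle_{\mathcal H}$. Then

$$\|w_{i+1}-w\|_{\mathcal H}^2-\|w_i-w\|_{\mathcal H}^2\le2\eta e_i(r_i-e_i)+\eta^2e_i^2\le\eta\,(r_i^2-e_i^2/2).$$

Summing gives $\sum e_i^2\le2(\sum r_i^2+\|w\|_{\mathcal H}^2/\eta)$. The minimum over $w$ of the term in parentheses is the ridge regression value $u_{\le j}^\top\Pi_ju_{\le j}$. For the second claim, sum the first inequality of the display with $w=0$ and expand. □

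The next lemma is where smoothness is used.

LEMMA 4. *Fix $j\le k$ and $h_1,\dots,h_j$, and let $y(x)=(h_i(x)-\mu h_i)_{i\le j}$. There is a closed set $A_j$ with $\mu(A_j)\ge1/2$ such that*

$$\operatorname{dist}(x,A_j)\le R\quad\Longrightarrow\quad y(x)^\top\Pi_j\,y(x)\le6k\tau+6R^2/\eta .$$

*Proof.* Let $J(x)$ be the matrix with rows $\nabla h_i(x)^\top$. Each entry of $J(x)J(x)^\top$ is a $2\hbar$-Lipschitz function of $x$, and its mean is the corresponding entry of $G_j$. By Lemma 1,

$$\mu\|y\|^2\le k\tau/2,\qquad \mu\|JJ^\top-G_j\|_F^2\le2k^2\kappa^2 .$$

By Markov's inequality, the set

$$A_j=\{\|y\|^2\le2k\tau\}\cap\{\|JJ^\top-G_j\|_F\le\sqrt8\,k\kappa\}$$

has measure at least $1/2$.

Let $x'\in A_j$ and $\|x-x'\|\le R$. By (4), $J(x')J(x')^\top\preceq G_j+\eta^{-1}I=\eta^{-1}\Pi_j^{-1}$, so $\|\Pi_j^{1/2}J(x')\|_{\rm op}^2\le1/\eta$. Taylor's formula gives

$$y(x)=y(x')+J(x')(x-x')+r,\qquad \|r\|^2\le k\hbar^2R^4/4\le R^2/\eta,$$

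where the last step uses (4) again. Since $\Pi_j\preceq I$, we obtain $y(x)^\top\Pi_jy(x)\le3(2k\tau+R^2/\eta+R^2/\eta)$. □

*Proof of Theorem 1.*

*Step 1: a reference law that ignores the data.* Let $P$ be the joint law of $(X,a_1,\dots,a_k)$ under (1). Put $y_j=h_j(X)-\mu h_j$ and $u_j=a_j-\mu h_j=y_j+s\xi_j$. The prediction $\hat u_j=\hat y_j+s\hat\xi_j$ is a function of $a_1,\dots,a_{j-1}$.

Under the reference law $Q$, let $a_j$ be conditionally $N(\mu h_j+\hat u_j,s^2)$ given the earlier answers, and let $X\sim\mu$ be independent of all the answers. On $\sigma(X,a_1,\dots,a_j)$ we have $dP/dQ=e^{\Lambda_j}$, where

$$\Lambda_j=\sum_{i\le j}\Big(\frac{\delta_i\xi_i}{s}+\frac{\delta_i^2}{2s^2}\Big),\qquad \delta_i=y_i-\hat u_i=(y_i-\hat y_i)-s\hat\xi_i .$$

*Step 2: the noise.* Both $\delta_i$ and $\hat\xi_i$ are functions of $X,\xi_1,\dots,\xi_{i-1}$. Apply the maximal inequality to the two corresponding exponential martingales, and use the chi-square tail bound $k+2\sqrt{kt}+2t\le2k+3t$. Outside an event $\mathcal N$ with $P(\mathcal N)\le3e^{-t}$, we have for all $j\le k$

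$$\sum_{i\le j}\frac{\delta_i\xi_i}{s}\le\sum_{i\le j}\frac{\delta_i^2}{2s^2}+t,\qquad \sum_{i\le j}\hat\xi_i\xi_i\le\frac12\sum_{i\le j}\hat\xi_i^2+t,\qquad \sum_{i\le k}\xi_i^2\le2k+3t .$$

Off $\mathcal N$, the second part of Lemma 3 gives $\sum_{i\le j}\hat\xi_i^2\le2t+\eta(2k+3t)\le2\eta k+3.5t$. The first part, applied to $y$, then gives

$$\Lambda_j\le\frac1{s^2}\sum_{i\le j}\delta_i^2+t\le\frac4{s^2}\,y_{\le j}^\top\Pi_jy_{\le j}+4\eta k+8t .$$

If also $\operatorname{dist}(X,A_j)\le R$, then Lemma 4 yields

$$\Lambda_j\le\frac{R^2}{4\tau}+\frac{408\,k\tau}{s^2}+8t\le\frac{R^2}{2\tau}-t, \tag{5}$$

because $R^2/(4\tau)\ge9t+420\,k\tau/s^2$. The final bound in (5) also holds for $\Lambda_0=0$.

*Step 3: the first failure.* Let $\mathcal B_j$ be the event that $\operatorname{dist}(X,A_j)>R$ or $|y_j|>R$. The set $A_j$ and the function $h_j$ are determined by $a_1,\dots,a_{j-1}$, which are independent of $X$ under $Q$. By Lemma 1, $Q(\mathcal B_j)\le4e^{-R^2/(2\tau)}$. Since $\mathcal B_j\in\sigma(X,a_1,\dots,a_{j-1})$,

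$$P\Big(\mathcal B_j\cap\Big\{\Lambda_{j-1}\le\frac{R^2}{2\tau}-t\Big\}\Big)\le e^{R^2/(2\tau)-t}\,Q(\mathcal B_j)\le4e^{-t}.$$

Suppose $\mathcal N$ does not occur and $j$ is the first index for which $\mathcal B_j$ occurs. Then (5) holds for $j-1$. Hence $P(\bigcup_j\mathcal B_j)\le(3+4k)e^{-t}\le7ke^{-t}$. □

### B.2. Proofs for Section 3.2

*Proof of Theorem 2.* By mollifying and centering, we may assume that each $g_\vartheta$ is $C^1$ with $\mu g_\vartheta=0$. Put $Y=g_T(X)_+$, $N=\|Y\|_q$ and $S=\nabla_x\log p(T\mid X)$. Since $Y\le\|X\|+\mathbb E\|X\|$, the norm $N$ is finite. We may assume $N>0$ and $\|S\|_{2q}<\infty$.

Fix $\vartheta$, write $g=g_\vartheta$, and let $\phi=g_+^{(q-1)/2}\,p(\vartheta\mid\cdot)^{1/2}$. This function is $C^1$, and it lies in $L^2(\mu)$ for almost every $\vartheta$. Apply $T_1(\tau)$ and then $\mathrm{LS}(\tau)$ to the probability measure proportional to $\phi^2\mu$. This gives

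$$\mu(g\phi^2)\le\tau\,(\mu\phi^2)^{1/2}\,(\mu\|\nabla\phi\|^2)^{1/2},$$

which is also trivially true if $\mu\phi^2=0$. Moreover,

$$\|\nabla\phi\|\le\tfrac12\,p^{1/2}\Big((q-1)g_+^{(q-3)/2}+g_+^{(q-1)/2}\|\nabla_x\log p\|\Big).$$

Integrate over $\vartheta$, and apply the Cauchy–Schwarz, Minkowski and Hölder inequalities in turn:

$$N^q\le\frac\tau2\,(\mathbb EY^{q-1})^{1/2}\Big((q-1)(\mathbb EY^{q-3})^{1/2}+(\mathbb E[Y^{q-1}\|S\|^2])^{1/2}\Big)\le\frac\tau2\big(qN^{q-2}+N^{q-1}\|S\|_{2q}\big).$$

Thus $N^2\le\tau q/2+(\tau/2)N\|S\|_{2q}$, and the claim follows. □

*Proof of Corollary 1.* For $T=(a_1,\dots,a_k)$ we have $\nabla_x\log p(T\mid X)=V/s$, where $V=\sum_j\xi_j\nabla h_j(X)$.

The function $\varphi(y)=\cosh(\lambda\|y\|)$ satisfies $\nabla^2\varphi\preceq\lambda^2\varphi I$. For $\|v\|\le1$, the heat equation and Grönwall's inequality therefore give $\mathbb E\varphi(y+\xi v)\le e^{\lambda^2/2}\varphi(y)$. Iterating, $\mathbb E\varphi(V)\le e^{k\lambda^2/2}$.

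Now use $\|y\|^q\le2(q/(e\lambda))^q\varphi(y)$ with $\lambda=\sqrt{q/k}$. This yields $\|V\|_q\le\sqrt{qk}$ for $q\ge2$. By Theorem 2, the positive and negative parts of $h_j(X)-\mu h_j$ each have $L^t$-norm at most $\sqrt{t/2}\,(\sqrt\tau+\tau\sqrt k/s)$. Since $e/\sqrt2<2$, Markov's inequality and a union bound finish the proof. □

## Appendix C: Proofs for Section 4

### C.1. Proof of Theorem 3

Let $h_j=\mathcal E_\beta g_j$. Fix $i$ and condition on the other blocks. Observing $a_j$ is then equivalent to observing

$$ma_j-\sum_{i'\ne i}h_j(X_{i'})=h_j(X_i)+m\sigma\xi_j ,$$

which is (1) with $s=m\sigma$.

In case (I), Lemma 2 gives $\kappa=1/(\omega\sqrt t)$, and we have $k\le m^2\omega^3$. Hence $1+k\kappa+k\kappa^2t\le3m^2\omega^2$. Condition (2) holds because $104^2\ge3\cdot3600$, so Theorem 1 applies. In case (II) we use Corollary 1 and $k\le m^2\omega^4$.

In either case, a union bound over $i$ shows that with probability at least $1-7mke^{-t}$,

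$$|h_j(X_i)-\mu h_j|\le7\omega\sqrt{\tau_0t}\qquad\text{for all }i,j.$$

Also $\max_j|\xi_j|\le\sqrt{2t}$ with probability at least $1-2ke^{-t}$. Since $0\le g_j-h_j\le\beta$, both errors in the theorem are at most $(7+1+104\sqrt2)\,\omega\sqrt{\tau_0t}\le\alpha$. □

### C.2. Proof of Theorem 4

A *test* receives a 1-Lipschitz function $g$ and returns a sign $\varsigma\in\{\pm1\}$. We call the test *$\alpha$-valid* if

$$\varsigma\,\mu g\ge-\alpha\qquad\text{and}\qquad|g(X_i)-\mu g|\le\alpha\ \text{ for all }i.$$

LEMMA 5. *Let $\alpha\ge\sqrt{\tau_0\ell}$. From at most $\ell$ adaptively chosen $\alpha$-valid tests, one can compute for any Borel $f:\mathbb R^d\to[0,1]$ a number $U$ that satisfies (3) with $\rho=5\alpha$.*

*Proof.* Let $\epsilon=2^{-\ell}$. For a level $v$, put $g_v=\operatorname{dist}(\cdot,\{F\ge v\})$. *Accept* $v$ if $\{F\ge v\}$ is nonempty and the test on $g_v-2\alpha$ returns $-1$.

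Start from $[v_-,v_+]=[0,1]$ and bisect $\ell$ times. An accepted midpoint replaces $v_-$, and a rejected one replaces $v_+$. Report $U=v_++\epsilon=v_-+2\epsilon$.

*Lower bound.* Suppose $0\le v\le\mu F-\epsilon$. Since $F\le1$, we have $\mu\{F\ge v\}\ge\epsilon$. Lemma 1 then gives $\mu g_v\le\sqrt{\tau_0\ell\log2}<\alpha$, so a valid test accepts $v$. Therefore $v_+>\mu F-\epsilon$, which also holds if $v_+=1$. This proves $U\ge\mu F$.

*Upper bound.* Let $g=g_{v_-}$. Either $v_-=0$ and $g=0$, or $v_-$ was accepted. In both cases $\mu g\le3\alpha$ and $g(X_i)\le4\alpha$ for all $i$.

Move each block by at most $5\alpha$ into $\{F\ge v_-\}$. The empirical distribution of the moved sample has mean loss at least $v_-$. It lies within $5\alpha$ of $\mathbb P_n$ in $\mathcal W_2$, and also in $\mathcal W_\infty$ if $b=1$.

Next let $X\sim\mu$. Using a countable dense subset of $\{F\ge v_-\}$, choose $X'$ measurably in that set with $\|X'-X\|\le g(X)+\alpha$. Then $\|X'-X\|_2\le3\alpha+\sqrt{\tau_0/2}+\alpha\le5\alpha$. The law of a uniformly chosen one of the $b$ components of $\sqrt b\,X'$ has mean loss at least $v_-$, and it lies within $5\alpha$ of $\mathbb P_{\rm true}$ in $\mathcal W_2$. □

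*Proof of Theorem 4(a).* Run the envelope oracle for $k\ell$ rounds, and return the sign of each answer. By Theorem 3, all the tests are $\alpha$-valid with the required probability. Since $t\ge\ell$, Lemma 5 applies. □

*Proof of Theorem 4(b).* We combine the sparse vector and median mechanisms [11], and analyze them with Theorem 2. Put $\sigma=\sqrt{\tau_0}\max\{1,M/m^2\}^{1/4}$ and $\alpha=C_1t\sigma$, where $C_1$ is a large universal constant. By Lemma 5, it suffices to construct $k\ell$ tests that are $\alpha$-valid.

*The tests.* Initialize $\mathcal V$ as a $\sqrt{\tau_0}$-net of the ball of radius $D$ in $\mathbb R^{bd}$, with $|\mathcal V|\le2^M$. Let $\Phi(x)=(1+e^{-x/\sigma})^{-1}$ be the logistic distribution function, and draw a secret threshold $\theta\sim\Phi$.

Given $g_j$, choose a sign $\varsigma_j$ such that $\varsigma_jg_j\ge0$ on at least half of $\mathcal V$. Put

$$h_j=\mathcal E_{\sqrt{\tau_0}}(\varsigma_jg_j),\qquad y_j=\frac\alpha2+\frac1m\sum_ih_j(X_i),$$

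and draw $\nu_j\sim\Phi$.

- If $y_j+\nu_j\ge\theta$, return $\varsigma_j$.
- Otherwise raise an *alarm*: return $-\varsigma_j$, delete from $\mathcal V$ the points where $\varsigma_jg_j\ge0$, and redraw $\theta$.

If $\mathcal V$ becomes empty, return $+1$ from then on. Each alarm at least halves $\mathcal V$. So there are at most $M+1$ phases that use the data, where a phase is the set of rounds sharing one threshold.

*Variation of the procedure.* Given the past, a phase that starts in round $j_0$ ends with an alarm in round $J$ with probability

$$\pi_J=\int\prod_{j_0\le j<J}\big(1-\Phi(\theta-y_j)\big)\,\Phi(\theta-y_J)\,\Phi'(\theta)\,d\theta .$$

The outcome with no further alarm has the same form, without the factor $\Phi(\theta-y_J)$. These finitely many probabilities are positive, are $C^1$ in the data, and sum to one.

Suppose each $y_j$ changes by at most $\Delta$, and substitute $\theta-\Delta$ for $\theta$. The product does not decrease. The functions $\log\Phi$ and $\log\Phi'$ are $(1/\sigma)$-Lipschitz. So the new probability is at least $e^{-3\Delta/\sigma}\pi_J$, and hence $\|\nabla_{X_i}\log\pi_J\|\le3/(m\sigma)$.

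This gradient has conditional mean zero, since the probabilities sum to one. The gradient in $X_i$ of the log-probability of the transcript is therefore a martingale with at most $M+1$ increments, each of norm at most $3/(m\sigma)$. By the Azuma inequality in Hilbert space [20], its $L^{2t}$-norm is at most $C\sqrt{tM}/(m\sigma)$.

Apply Theorem 2 to each block, conditionally on the others, and note that $\tau_0\sqrt M/(m\sigma)\le\sigma$. With probability at least $1-2mk\ell e^{-t}$,

$$|g_j(X_i)-\mu g_j|\le C\sqrt t\,\sigma\qquad\text{for all }i,j.$$

*Validity.* With probability at least $1-4k\ell e^{-t}$, all the logistic variables used are at most $\sigma t$ in absolute value. For $C_1$ large, we then have

$$\big|y_j+\nu_j-\theta-\alpha/2-\varsigma_j\mu g_j\big|\le\alpha/4 .$$

Without an alarm, $\varsigma_j\mu g_j\ge-3\alpha/4$. With an alarm, $\varsigma_j\mu g_j<-\alpha/4$. The returned sign is valid in both cases.

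It remains to show that $\mathcal V$ never becomes empty. Let $X_0\sim\mu$ be independent of everything else. By Lemma 1, with probability at least $1-3k\ell e^{-t}$, we have $\|X_0\|\le D+\sqrt{\tau_0t}$ and $|g_j(X_0)-\mu g_j|\le\sqrt{\tau_0t}$ for all $j$. The point $v$ of the initial net nearest to $X_0$ then satisfies

$$|g_j(v)-\mu g_j|\le3\sqrt{\tau_0t}\le\alpha/4\qquad\text{for all }j.$$

At every alarm $\varsigma_jg_j(v)<0$, so $v$ is never deleted. □

### C.3. Proof of Theorem 5

We use the information-theoretic lower bound of Steinke and Ullman [23], in the form their construction provides.

> There is a constant $C_0$ such that for all sufficiently large $N$ there is a finite set $\mathcal U$ with the following property. Against any oracle holding $N$ i.i.d. samples, an analyst can select a distribution $\mathcal D$, uniform on at most $C_0N$ points of $\mathcal U$, and adaptively ask at most $C_0N^2$ queries $q:\mathcal U\to[-1,1]$, so that with probability at least $1/3$ some answer differs from $\mathcal Dq$ by more than $1/2$.

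Let $m=\lfloor\sqrt{k/C_0}/n\rfloor$ and $N=nm$. We pack $m$ samples from $\mathcal D$ into each observation.

*The distribution.* Let $\nu$ be the law of $Se_u\in\mathbb R^{\mathcal U}$, where $u\sim\mathcal D$ and $S$ is uniform on $[0,1]$, independently. Let $N'\le C_0N$ be the size of the support of $\mathcal D$. We claim that $\nu$ satisfies $\mathrm{LS}(3+\log N')$.

For $\phi\in C^1$, put $\psi=\phi-\phi(0)$ and $I=\nu\|\nabla\phi\|^2$. On the segment $[0,e_u]$ we have $\psi^2\le\int_0^1\|\nabla\phi(se_u)\|^2ds$. Hence $\nu\psi^2\le I$, and $\psi^2\le N'I$ on the support of $\nu$. It follows that

$$\operatorname{Ent}_\nu(\psi^2)\le\nu\psi^2\,\log\frac{N'I}{\nu\psi^2}\le(1+\log N')\,I .$$

Rothaus's inequality $\operatorname{Ent}_\nu((\psi+a)^2)\le\operatorname{Ent}_\nu(\psi^2)+2\nu\psi^2$, valid for all real $a$ [4, Lemma 5.1.4], proves the claim.

Set $\lambda^2=\tau/(3+\log(C_0N))$, and let $\mathbb P_{\rm true}$ be the law of $\lambda(x_1,\dots,x_m)$ with the $x_l$ i.i.d. from $\nu$. By tensorization it satisfies $\mathrm{LS}(\tau)$.

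*The losses.* Given a query $q$, the map $se_u\mapsto s\,q(u)$ is $\sqrt2$-Lipschitz on the union of all the segments $[0,e_u]$, $u\in\mathcal U$. Extend it to a $\sqrt2$-Lipschitz function $\phi_q:\mathbb R^{\mathcal U}\to[-1,1]$. For $z=(z^{(1)},\dots,z^{(m)})$ define

$$f_q(z)=\frac12+\frac1{2m}\sum_{l=1}^m\phi_q(z^{(l)}/\lambda).$$

Then $0\le f_q\le1$, $\|f_q\|_{\rm Lip}\le1/(\lambda\sqrt{2m})$, and $\mathbb E_{\mathbb P_{\rm true}}[f_q]=\frac12+\frac14\mathcal Dq$.

*The reduction.* From $N$ samples of $\mathcal D$ one can generate $n$ samples of $\mathbb P_{\rm true}$, run the given oracle on $f_q$, and report $4U-2$. The hypothesis on $\rho$ gives $\rho\le\lambda\sqrt{2m}/16$ when $c$ is small. If every answer were within $\rho\|f_q\|_{\rm Lip}+1/16\le1/8$ of the true loss, every report would be within $1/2$ of $\mathcal Dq$. By the quoted result, this fails with probability at least $1/3$. □

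### C.4. Proof of Theorem 6

By scaling, it suffices to prove the theorem for one universal value of $\tau$.

*The distribution.* Put $L=\lfloor k/4\rfloor$, $d=2^L$ and $\Lambda=3+\log(nd)$. Index the coordinates by $u\in\{0,1\}^L$, and let

$$z_{i,u}=\Psi(E_{i,u}),\qquad \Psi(x)=-\sqrt{1+(\Lambda-x)_+},$$

where the $E_{i,u}$ are independent standard exponential variables.

Talagrand [24] proved that the two-sided exponential law satisfies a transportation inequality with cost $\min\{|x-y|,|x-y|^2\}$ and a universal constant. Taking absolute values gives the same for the one-sided law. Now

$$|\Psi(x)-\Psi(y)|^2\le\min\{|x-y|,|x-y|^2\}.$$

Any measure absolutely continuous with respect to the law of $\Psi(E)$ lifts through $\Psi$ to a measure with the same relative entropy. So each coordinate satisfies $T_2$ with a universal constant, and by tensorization so does $\mathbb P_{\rm true}$.

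*An isolated coordinate.* Call $(i,u)$ *isolated* if $E_{i,u}\ge\Lambda$ and the following holds for each $l\le L$: every other pair $(i',u')$, with $u'$ sharing the first $l-1$ bits of $u$, has $E_{i',u'}<\Lambda-l/2$.

The first condition has probability $e^{-3}/(nd)$. Independently of it, the second fails with probability at most $e^{-3}\sum_{l\ge1}2^{1-l}e^{l/2}<1/2$. At most one pair can be isolated. Hence an isolated pair $(i^*,u^*)$ exists with probability at least $e^{-3}/2$.

For a string $w$ of length $l$, define the 1-Lipschitz function

$$f_w(z)=\Big(\max_{u\text{ extends }w}z_u+\sqrt{1+l/2}\Big)_+ ,$$

and put $\gamma_l=\sqrt{1+l/2}-1\ge\sqrt l/5$. Suppose $(i^*,u^*)$ is isolated and $w$ agrees with $u^*$ in its first $l-1$ bits. Then

$$\mathbb E_{\mathbb P_n}[f_w]=\frac{\gamma_l}{n}\,\mathbf 1\{w\text{ is a prefix of }u^*\}. \tag{6}$$

For $w=u^*$ we also have $\mathbb E_{\mathbb P_{\rm true}}[f_w]\le\gamma_Le^{L/2-\Lambda}\le\gamma_L/(20n)$. So the empirical mean of $f_{u^*}$ exceeds its true mean by at least $\sqrt L/(6n)$.

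*The attack.* To *probe* a function $f$ in round $j$, the decision maker submits $\varepsilon_jf+c_j$ and records $\varepsilon_j(a_j-c_j)$. Here $\varepsilon_j$ is a fresh random sign and $c_j$ is a fresh uniform variable on $[-B,B]$.

At stage $l=1,\dots,L$ she holds a string $w$ of length $l-1$. She probes $f_{w1}$ a total of $N_l=\lceil k/(2l(1+\log k))\rceil$ times. She appends the bit $1$ if the average record exceeds $\gamma_l/(2n)$, and the bit $0$ otherwise. Finally she probes $f_w$ for the completed string. The total number of rounds is at most $L+k/2+1\le k$.

*Analysis.* The oracle sees only $v_j=c_j+\varepsilon_j\mathbb E_{\mathbb P_n}[f]$, and $0\le f\le\sqrt k$ on the sample. For $B$ large, the interaction is therefore within total variation $10^{-3}$ of an idealized one. In the idealized interaction the $v_j$ are i.i.d. uniform on $[-B,B]$, independent of the data and the signs, and $c_j=v_j-\varepsilon_j\mathbb E_{\mathbb P_n}[f]$.

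There the offsets $\zeta_j=a_j-v_j$ are independent of the data and the signs, and we condition on them. In round $j$ the record is $\mathbb E_{\mathbb P_n}[f]+\varepsilon_j\zeta_j$, and the oracle's error is

$$\zeta_j+\varepsilon_j\big(\mathbb E_{\mathbb P_n}[f]-\mathbb E_{\mathbb P_{\rm true}}[f]\big).$$

Put $\Delta=c\sqrt k/(n\log k)$, and consider two cases.

Suppose some $|\zeta_j|>\Delta$. The sign $\varepsilon_j$ is independent of the data and of the function probed in round $j$. So the error in that round exceeds $\Delta$ in absolute value with probability at least $1/2$.

Suppose instead that all $|\zeta_j|\le\Delta$. By Hoeffding's inequality, the average noise at stage $l$ reaches $\gamma_l/(2n)$ in absolute value with probability at most

$$2\exp\Big(-\frac{N_l\gamma_l^2}{8n^2\Delta^2}\Big)\le2\exp\Big(-\frac{\log^2k}{400c^2(1+\log k)}\Big)\le\frac1{2k},$$

provided $c$ is small. These events are independent of the data. So with probability at least $\frac78\cdot\frac{e^{-3}}2>0.021$, an isolated pair exists and none of them occurs. By (6), the decision maker then recovers $u^*$. The error in the last round is at least $\sqrt L/(6n)-\Delta\ge\Delta$, again for small $c$.

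Subtracting $10^{-3}$ for the idealization leaves probability at least $1/50$. □

## References

[1] S. Aida, D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.

[2] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[3] W. Azizian, F. Iutzeler, J. Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. arXiv:2305.17076.

[4] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[5] R. Bassily, Y. Freund. Typical stability. Preprint, 2016.

[6] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[7] J. Blanchet, Y. Kang, K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.*, 2019.

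[8] P. Cattiaux, A. Guillin. On quadratic transportation cost inequalities. *J. Math. Pures Appl.*, 2006.

[9] N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[11] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014. The median mechanism is from A. Roth, T. Roughgarden, Interactive privacy via the median mechanism, *STOC*, 2010.

[12] P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*, 2018.

[13] V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median, *COLT*, 2017; Calibrating noise to variance in adaptive data analysis, *COLT*, 2018.

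[14] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Oper. Res.*, 2023.

[15] N. Gozlan, C. Roberto, P.-M. Samson. A new characterization of Talagrand's transport-entropy inequalities and applications. *Ann. Probab.*, 2011.

[16] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

[17] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

[18] T. Le, J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981.

[19] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

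[21] E. Rapoport, E. Cohen, U. Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700.

[22] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[23] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

[24] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
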